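# A Short Proof of the EKF Observability Matching Condition: Analysis, Corrections and Examples

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper revisits the theorem of Hao, Tian and He that an extended Kalman filter (EKF) has the same unobservable subspace as the nominal system if and only if the nominal subspace is state-independent. Calling a direction unobservable for the filter when it is so for every measurement sequence, we prove this equivalence in a few lines, for all continuously differentiable systems on which the filter is well defined. For analytic systems whose measurements have joint densities, it also holds almost surely along a single run. It fails if demanded on every run. The original proof rests on two auxiliary claims: that the filter's subspace is always constant, and that it lies in the nominal subspace of every trajectory. We give counterexamples to both, and prove corrected versions under a regularity condition, with the initial covariance ranging over all positive definite matrices.

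**Index Terms:** consistency, extended Kalman filter, observability mismatch.

## I. Introduction

In cooperative localization (CL) and simultaneous localization and mapping (SLAM), the EKF gains information along directions that the sensors cannot observe [3], [4]. The reason is that it linearizes the measurement at the predicted state and the dynamics at the updated state. Its linearized system can therefore have a different unobservable subspace from the nominal system, which is linearized along a noise-free trajectory.

Hao, Tian and He [1] studied this effect for general nonlinear systems in three steps. Their Theorem 1 asserts that the filter's unobservable subspace is state-independent. Their Theorem 2 deduces that it lies in the nominal one. Their main result, Theorem 3, states that the two subspaces are equal exactly when the nominal one is state-independent. Both directions of its proof depend on the first step.

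The first two steps can be avoided. If every measurement equals its prediction, the filter makes no corrections and follows a nominal trajectory. This one run supplies the inclusion that the main theorem needs.

The results of this paper are the following.

- We prove the matching theorem directly, with no invertibility or rank assumption, for the directions that are unobservable for every measurement sequence (Theorem 1). For analytic systems with measurement densities, we obtain it almost surely on a single run (Corollary 1).
- For regular systems, in the sense of Definition 3, we prove a corrected inclusion. We also prove that state independence is necessary even for matching at the predicted state, if matching is required for all covariances (Theorem 2).
- For regular systems, we show that the filter's subspace is constant exactly when it does not depend on the covariance (Theorem 3).
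- We show by examples that Theorems 1 and 2 of [1] are false without added hypotheses, and that its Theorem 3 is false as a statement about every single run.

Section II reviews earlier work, and Section III contains the theorems. Section IV gives counterexamples and an application. Sections V and VI discuss the scope of the results and conclude.

## II. Related Work

### A. Inconsistency Analysis

Huang, Mourikis and Roumeliotis [3] showed that the EKF loses an unobservable direction in SLAM, and with Trawny [4] they treated CL. For SLAM, the defect can be written as a sum of state corrections [5, Sec. 3.2], so it vanishes when there are none. Our zero-innovation run applies that familiar fact to general systems.

Barrau and Bonnabel [5] removed the defect with an error variable in which the unobservable directions are constant. Brossard, Barrau and Bonnabel [6, Thm. 1] proved that a constant subspace generated by symmetries remains unobservable for the filter. The invariance step in our Theorem 1 is the recursion used there and in [1, App. D].

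### B. General Matching Conditions

Besides [1], the closest work is the earlier paper of Song, Zhao and Huang [2], which compares the dimensions of the two subspaces. It assumes invertible dynamics, observability ranks that do not depend on the trajectory, and stabilization of these ranks after one step. Under these assumptions it shows that state independence is sufficient, and under either of two further kernel conditions that it is necessary. We compare with [2] at the level of statements only. Later work follows the unobservable subspace through individual estimation steps [7] and uses state independence as a design rule [8].

## III. Observability Mismatch Analysis

### A. Problem Statement

Consider the system

$$x_{k+1}=f(x_k,u_k,v_k),\qquad y_k=h(x_k,w_k),\tag{1}$$

with $x_k\in\mathbb R^n$, $y_k\in\mathbb R^m$, continuously differentiable $f$ and $h$, and noise covariances $Q_k$ and $R_k$. Fix the inputs, and put $f_k(x)=f(x,u_k,0)$ and $h_k(x)=h(x,0)$. The measurement function may also vary with $k$. Let $F_k(x),H_k(x)$ be the state Jacobians and $G_k(x),D_k(x)$ the noise Jacobians.

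Write $a_j=\hat x_{j|j-1}$ for the prediction, $b_j=\hat x_{j|j}$ for the updated estimate, and $P_j$ for the predicted covariance. The EKF is

$$
\begin{aligned}
b_j&=a_j+K_j\big(y_j-h_j(a_j)\big), & a_{j+1}&=f_j(b_j),\\
K_j&=P_jH^\top S_j^{-1}, & S_j&=HP_jH^\top+DR_jD^\top,\\
P_{j+1}&=F(I-K_jH)P_jF^\top+GQ_jG^\top,
\end{aligned}\tag{2}
$$

where $H,D$ are evaluated at $a_j$ and $F,G$ at $b_j$. Throughout, the filter is taken to be well defined, with $P_j$ and $S_j$ positive definite.

A *run from $(a,P)$ at time $k$* is the solution of (2) with $a_k=a$ and $P_k=P$, for some choice of $y_k,y_{k+1},\ldots\in\mathbb R^m$. Its observability matrix is

$$
\hat{\mathcal O}_k=
\begin{bmatrix}H_k(a_k)\\ H_{k+1}(a_{k+1})F_k(b_k)\\ H_{k+2}(a_{k+2})F_{k+1}(b_{k+1})F_k(b_k)\\ \vdots\end{bmatrix}
=\begin{bmatrix}H_k(a_k)\\ \hat{\mathcal O}_{k+1}F_k(b_k)\end{bmatrix}.\tag{3}
$$

The nominal matrix $\mathcal O_k(x)$ is obtained by replacing both $a_j$ and $b_j$ with $x_j^*$, where $x_k^*=x$ and $x_{j+1}^*=f_j(x_j^*)$. The nominal unobservable subspace is $N_k(x)=\operatorname{Ker}\mathcal O_k(x)$. Separating the first block row from the others gives

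$$
N_k(x)=\operatorname{Ker}H_k(x)\cap N_k^+(x),\qquad
N_k^+(x):=\{e: F_k(x)e\in N_{k+1}(f_k(x))\}.\tag{4}
$$

### B. Observability Matching Conditions

We address three questions.

- **Q1:** When does the filter's subspace equal that of every nominal trajectory?
- **Q2:** When does it equal the nominal subspace at the current prediction?
- **Q3:** When is the filter's subspace constant?

The matrix $\hat{\mathcal O}_k$ depends on the measurements from time $k$ onward, and [1] does not say how these are quantified. We make this explicit.

**Definition 1.** The *unobservable subspace of the filter* is

$$\hat N_k(a,P)=\bigcap_{y_k,y_{k+1},\ldots}\operatorname{Ker}\hat{\mathcal O}_k,$$

the intersection being over all runs from $(a,P)$ at time $k$.

In [1], $\operatorname{Ker}\hat{\mathcal O}_k$ is treated as a function of the prediction alone, and hence as independent of these measurements. Whenever that is so, it equals $\hat N_k(a,P)$.

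**Definition 2.** The nominal subspace is *state-independent* if, for every $k$, $N_k(x)$ is the same subspace $N_k$ for all $x\in\mathbb R^n$. It may still vary with $k$.

The following is the main theorem of [1], and it answers Q1.

**Theorem 1.** *For all $k,a,P$,*

$$\hat N_k(a,P)\subseteq N_k(a).\tag{5}$$

*Moreover, $\hat N_k(a,P)=N_k(x)$ for all $k,a,P,x$ if and only if the nominal subspace is state-independent.*

*Proof.* Feed the filter $y_j=h_j(a_j)$ for all $j\ge k$. Then $b_j=a_j$, so $\hat{\mathcal O}_k=\mathcal O_k(a)$ on this run. This proves (5).

Suppose the nominal subspace is state-independent. By (4),

$$H_j(x)N_j=\{0\},\qquad F_j(x)N_j\subseteq N_{j+1}$$

at every point $x$, and in particular at $a_j$ and $b_j$. So on every run, each block row of (3) annihilates $N_k$. With (5), this gives $N_k\subseteq\hat N_k(a,P)\subseteq N_k$.

Conversely, if $\hat N_k(a,P)=N_k(x)$ for all $x$, then $N_k(x)$ does not depend on $x$, because the left side does not. ∎

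**Remark 1.** The proof uses only that both systems are built from the same matrix functions and that zero innovation gives zero correction. It therefore holds for any rule for choosing the gain. It also covers the transformed filters of [1], whose matrix functions are $T(f_k(x))F_k(x)T(x)^{-1}$ and $H_k(x)T(x)^{-1}$.

The zero-innovation run also controls the kernel on individual runs.

**Corollary 1.** *Let the nominal subspace be state-independent, and fix $k,a,P$. There are $\ell\ge1$ and a nonempty open set $U\subseteq\mathbb R^{m\ell}$ such that $\operatorname{Ker}\hat{\mathcal O}_k=N_k$ on every run with $(y_k,\ldots,y_{k+\ell-1})\in U$. If $f$ and $h$ are real analytic, $U$ can be taken to have full Lebesgue measure.*

*Consequently, suppose the system is analytic and every finite set of measurements has a joint density. Then the nominal subspace is state-independent if and only if, for each $k,a,P,x$, the equality $\operatorname{Ker}\hat{\mathcal O}_k=N_k(x)$ holds almost surely.*

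*Proof.* See Appendix A.

Question Q2 concerns the weaker notion of matching in [1, Def. 1], namely $\hat N_k(a,P)=N_k(a)$. State independence is sufficient for it by Theorem 1. It is not necessary in general, as Examples 1(a) and 2 will show, so the converse needs a hypothesis.

**Definition 3.** The system is *regular* if, for every $k$:

- **(R1)** $H_k(x)$ is not the zero matrix for any $x$;
- **(R2)** $N_k^+(x)=N_k(x)$ for all $x$ in a dense subset of $\mathbb R^n$.

Condition (R2) says that the first block row of $\mathcal O_k(x)$ is redundant. This holds at $x$ whenever $F_k(x)$ is invertible and $\dim N_k(x)=\dim N_{k+1}(f_k(x))$, since the nested spaces $N_k(x)\subseteq N_k^+(x)$ then have equal dimension.

Call $b$ *attainable from $a$* at time $k$ if $b_k=b$ on some run from $(a,P)$, for some $P\succ0$.

**Lemma 1.** *If $H_k(a)\ne0$, the points attainable from $a$ at time $k$ are dense in $\mathbb R^n$.*

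*Proof.* See Appendix B.

The next theorem corrects [1, Thm. 2] and answers Q2 for regular systems.

**Theorem 2.** *For a regular system,*

$$\bigcap_{P\succ0}\hat N_k(a,P)\subseteq N_k(x)\quad\text{for all }k,a,x.\tag{6}$$

*Moreover, for such a system, $\hat N_k(a,P)=N_k(a)$ for all $k,a,P$ if and only if the nominal subspace is state-independent.*

*Proof.* See Appendix C.

The last theorem corrects [1, Thm. 1] and answers Q3 for regular systems.

**Theorem 3.** *For a regular system, the following are equivalent:*

1. *for every $k$ and $a$, the subspace $\hat N_k(a,P)$ does not depend on $P$;*
2. *for every $k$, the subspace $\hat N_k(a,P)$ depends on neither $a$ nor $P$.*

*When they hold, $\hat N_k(a,P)\subseteq N_k(x)$ for all $k,a,P,x$.*

*Proof.* See Appendix D.

**Remark 2.** One may instead treat the updated estimates $b_j$ as free variables, unconstrained by the gain. Constancy and inclusion then need only (R2). Let $W_k$ be the common kernel, over all choices of the $b_j$, of the block rows of (3) after the first. None of these rows contains $a_k$. Choosing $b_k=x$ with no later corrections gives $W_k\subseteq N_k^+(x)$. By (R2) and continuity, $W_k\subseteq N_k(x)\subseteq\operatorname{Ker}H_k(x)$ for all $x$. The first block row thus adds no constraint, and the common kernel of (3) is the constant space $W_k$.

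## IV. Counterexamples and an Application

### A. Counterexamples

In these examples all noise covariances are identity matrices. The matrix $J$ is the planar rotation by $\pi/2$.

**Example 1 (a state-dependent filter subspace).** Let $x=(p,z)\in\mathbb R^2\times\mathbb R$, let $\lambda\in\{0,1\}$, and consider

$$x_{k+1}=\lambda x_k+v_k,\qquad y_k=\big(\tfrac12\|p_k\|^2,\ z_k\big)+w_k.$$

Condition (R1) holds, and $N_k(x)=\operatorname{Ker}H(x)=p^\perp\times\{0\}$ is state-dependent.

(a) Let $\lambda=0$. Then $F=0$, so $\operatorname{Ker}\hat{\mathcal O}_k=N_k(a)$ for every $P$ and on every run. Hence (R2) cannot be dropped from Theorem 2 or Theorem 3.

(b) Let $\lambda=1$, so that the system is regular. Start from $P=I$ and $a=(p,z)$ with $p\ne0$, and put $e=(Jp,0)$. We claim that on every run, $e$ is orthogonal to $a_j$ and is an eigenvector of $P_j$ for all $j\ge k$.

This is true for $j=k$. If $e^\top a_j=0$ and $P_je=ce$, then $H(a_j)e=0$, and so

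$$e^\top K_j=c\,(H(a_j)e)^\top S_j^{-1}=0.$$

It follows from (2) that $e^\top a_{j+1}=0$ and $P_{j+1}e=(c+1)e$, which proves the claim.

Thus $\operatorname{Ker}\hat{\mathcal O}_k=\operatorname{span}(e)=N_k(a)$ on every run. This line depends on $a$, and it is not contained in $N_k(x)$ when the planar part of $x$ lies off the line $\mathbb Rp$. So the constancy asserted in [1, Thm. 1] and the inclusion for arbitrary nominal trajectories in [1, Thm. 2] both fail for every measurement sequence. The example also shows that a single covariance does not suffice in Theorem 2, and that condition 1 of Theorem 3 is not automatic.

**Example 2 (a vanishing Jacobian).** Let $n=1$, $x_{k+1}=x_k+v_k$ and $y_k=x_k^2+w_k$. Condition (R2) holds. If $a\ne0$, then $\hat N_k(a,P)=N_k(a)=\{0\}$. If $a=0$, the gain vanishes, the estimate stays at $0$, and both spaces equal $\mathbb R$. Hence (R1) cannot be dropped from Theorem 2 or Theorem 3.

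**Example 3 (exceptional runs).** Let $x=(s,t)$, $f_k(x)=(st+1,\,t)$ and $h_k(x)=s$, with additive noises. The first three rows of $\mathcal O_k(x)$ are

$$(1,0),\qquad(t,s),\qquad(t^2,\,2st+1).$$

Since $s$ and $2st+1$ never vanish together, $N_k(x)=\{0\}$ for all $x$.

The first entry of $K_j$ is positive, so each $y_j$ can be chosen to make the first coordinate of $b_j$ zero. On this run, $e=(0,1)^\top$ satisfies $F_j(b_j)e=e$ and $He=0$, so $\operatorname{Ker}\hat{\mathcal O}_k\ne\{0\}$. Hence "almost surely" in Corollary 1 cannot be strengthened to "on every run".

### B. Application in Cooperative Localization

Consider two planar robots with poses $(p_i,\psi_i)$ and the motion model of [1]. Without noise, robot $i$ moves to $(p_i+R(\psi_i)d_{i,k},\ \psi_i+\theta_{i,k})$, where $R(\psi)$ is the rotation by $\psi$ and $d_{i,k},\theta_{i,k}$ are inputs. At each step, each robot $i$ measures $R(\psi_i)^\top(p_j-p_i)$, where $j$ is the other robot. Put

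$$B(x)=\begin{bmatrix}I_2&Jp_1\\0&1\\I_2&Jp_2\\0&1\end{bmatrix}.$$

Differentiation gives the known identities $F_k(x)B(x)=B(f_k(x))$ and $H(x)B(x)=0$ (cf. [4]). Thus $\operatorname{span}B(x)\subseteq N_k(x)$. It also shows that $H(x)\neq0$ everywhere, and that $\operatorname{Ker}H(x)=\operatorname{span}B(x)$ when $p_1\ne p_2$.

Since $f_k$ is a diffeomorphism, the two positions in $f_k(x)$ differ for a dense set of $x$. For these $x$,

$$N_k^+(x)\subseteq F_k(x)^{-1}\operatorname{Ker}H(f_k(x))=\operatorname{span}B(x)\subseteq N_k(x)\subseteq N_k^+(x).$$

So the system is regular, and its nominal subspace varies with $p_2-p_1$. By (5) and Theorem 2, $\hat N_k(a,P)\subsetneq N_k(a)$ for some $k,a,P$. The mismatch is thus detected without computing $\hat{\mathcal O}_k$.

## V. Discussion

### A. Connections

The proof of [1, Thm. 1] argues that a state-dependent subspace cannot remain forward invariant under random corrections. Those corrections, however, lie in the range of the gain, and Example 1(b) shows that they may preserve such a subspace. Lemma 1 obtains the missing freedom by varying the covariance.

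### B. Advantages

In [1], the matching theorem is reached through a lemma, two theorems and two cited facts about time-varying systems. Here it follows from identity (4) and one choice of measurements. The proof of Theorem 1 uses no other result of this paper and none of the rank or invertibility assumptions of [2].

### C. Limitations

We do not prove the unrestricted run-by-run statements of [1], because Examples 1 and 3 refute them. The almost-sure statement is proved only for analytic systems with measurement densities. Theorems 2 and 3 require regularity and quantify over all positive definite covariances. All results concern observability, and none asserts that the filter's covariance equals its true error covariance.

## VI. Conclusions and Future Work

For directions that are unobservable for every measurement sequence, the matching condition follows from two facts. A nominal trajectory is itself a run of the filter, and a constant nominal subspace is preserved on every run. Constancy of the filter's own subspace is a separate property, which for regular systems is equivalent to independence of the covariance. We leave open whether it holds for generic initial conditions in regular, analytic, time-invariant systems.

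## Appendix

### A. Proof of Corollary 1

Let $r=\dim N_k$. By Theorem 1, $N_k\subseteq\operatorname{Ker}\hat{\mathcal O}_k$ on every run, which settles the case $r=n$.

Otherwise, $\mathcal O_k(a)$ has a nonzero minor of order $n-r$ within its first $\ell+1$ block rows, for some $\ell\ge1$. The same minor of $\hat{\mathcal O}_k$ is a continuous function $\mu(y_k,\ldots,y_{k+\ell-1})$, and it is nonzero on the zero-innovation run. On the open set $U=\{\mu\ne0\}$, the kernel has dimension at most $r$ and so equals $N_k$.

If $f$ and $h$ are analytic, then so is $\mu$, by (2). A real analytic function on $\mathbb R^d$ that is not identically zero has a zero set of Lebesgue measure zero [9]. Hence $U$ has full measure, and it has probability one when the measurements have a joint density.

Conversely, if $\operatorname{Ker}\hat{\mathcal O}_k=N_k(x)$ and $\operatorname{Ker}\hat{\mathcal O}_k=N_k(x')$ both hold almost surely, they hold on a common run. Thus $N_k(x)=N_k(x')$. ∎

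### B. Proof of Lemma 1

Write $H=H_k(a)$. The vectors $d$ with $Hd\ne0$ are dense, so it suffices to attain $a+d$ for each of them. Put $g=H^\top Hd$, so that $g^\top d=\|Hd\|^2>0$, and take

$$P=\Big(I-\frac{gg^\top}{g^\top g}\Big)+\frac{dd^\top}{g^\top d}.$$

This is the Davidon–Fletcher–Powell update of the identity [10]. Both summands are positive semidefinite. The quadratic form of the first vanishes only on multiples of $g$, and that of the second is positive at $g$. Hence $P\succ0$, and clearly $Pg=d$. The measurement $y_k=h_k(a)+S_kHd$ gives $b_k=a+PH^\top Hd=a+d$. ∎

### C. Proof of Theorem 2

For fixed $e$, the sets $\{x:e\in N_k(x)\}$ and $\{x:e\in N_k^+(x)\}$ are closed, being common zero sets of continuous functions.

Let $e\in\hat N_k(a,P)$ for every $P$, and let $b$ be attainable from $a$. Follow the update to $b$ by zero innovations. Then $\hat{\mathcal O}_{k+1}=\mathcal O_{k+1}(f_k(b))$, and (3) gives $e\in N_k^+(b)$. By (R1), Lemma 1 and closedness, $e\in N_k^+(x)$ for all $x$. By (R2) and closedness, $e\in N_k(x)$ for all $x$. This is (6).

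If $\hat N_k(a,P)=N_k(a)$ for all $k,a,P$, then (6) reads $N_k(a)\subseteq N_k(x)$ for all $a$ and $x$. The nominal subspace is therefore state-independent. The converse follows from Theorem 1. ∎

### D. Proof of Theorem 3

Condition 2 clearly implies condition 1. Assume condition 1, and write $\hat N_k(a)$ for $\hat N_k(a,P)$. The stated inclusion is then (6).

Fix $e\in\hat N_k(a)$ and set

$$Z=\{b: F_k(b)e\in\hat N_{k+1}(f_k(b))\}.$$

Every $b$ attainable from $a$ lies in $Z$, by (3), since the measurements after time $k$ are arbitrary. The set $Z$ is also closed. Indeed, $\hat N_{k+1}$ may be computed with covariance $I$, and for fixed measurements each block row of $\hat{\mathcal O}_{k+1}$ is continuous in the starting point $f_k(b)$. By (R1) and Lemma 1, $Z=\mathbb R^n$.

Now take any run from any $(a',P')$ at time $k$. The first block row of (3) annihilates $e$, because $e\in N_k(a')$ by (6). The remaining rows annihilate $e$, because $b_k\in Z$. Hence $\hat N_k(a)\subseteq\hat N_k(a')$, and exchanging $a$ and $a'$ gives equality. ∎

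## References

[1] N. Hao, C. Tian and F. He, "A transformation-based consistent estimation framework: Analysis, design and applications," arXiv:2502.05008, 2025.

[2] Y. Song, L. Zhao and S. Huang, "Affine EKF: Exploring and utilizing sufficient and necessary conditions for observability maintenance to improve EKF consistency," arXiv:2412.10809, 2024.

[3] G. P. Huang, A. I. Mourikis and S. I. Roumeliotis, "Analysis and improvement of the consistency of extended Kalman filter based SLAM," in *Proc. IEEE Int. Conf. Robotics and Automation*, 2008.

[4] G. P. Huang, N. Trawny, A. I. Mourikis and S. I. Roumeliotis, "On the consistency of multi-robot cooperative localization," in *Proc. Robotics: Science and Systems*, 2009.

[5] A. Barrau and S. Bonnabel, "An EKF-SLAM algorithm with consistency properties," arXiv:1510.06263, 2015.

[6] M. Brossard, A. Barrau and S. Bonnabel, "Exploiting symmetries to design EKFs with consistency properties for navigation and SLAM," *IEEE Sensors Journal*, vol. 19, no. 4, pp. 1572–1579, 2019.

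[7] C. Tian, F. He and N. Hao, "Unobservable subspace evolution and alignment for consistent visual–inertial navigation," arXiv:2511.17992, 2025.

[8] C. Tian, F. He and N. Hao, "Equivariant filter transformations for consistent and efficient visual–inertial navigation," arXiv:2603.24130, 2026.

[9] B. S. Mityagin, "The zero set of a real analytic function," arXiv:1512.07276, 2015.

[10] R. Fletcher and M. J. D. Powell, "A rapidly convergent descent method for minimization," *The Computer Journal*, vol. 6, no. 2, pp. 163–168, 1963.
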